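\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\Lscr}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\bbm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}

\begin{center}
{\Large\bf A short proof of LQR based stabilization for a 1D heat
equation with advection and memory}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

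\begin{abstract}
\noindent
We consider a heat equation on an interval with advection, exponentially
fading memory, insulated ends and one distributed input. Sistla and
Natarajan proved that the LQR gains of its Galerkin approximations
converge, and that at large approximation order they give the original
equation a prescribed decay rate $\omega$. Their theorem assumes that
$\omega$ is below an explicit threshold $\omega_0$, that the input
profile satisfies a non-orthogonality condition, that the state weight
is coercive, and that both state components are approximated in $H^1$
using the same subspaces. We give a short proof under the same
assumptions. The resolvent of the state operator is a compact operator
plus a multiple of an explicit projection, and this projection preserves
every Galerkin space. This fact supplies the spectral information needed
for the Hautus test. With C\'ea's lemma, it also shows that the Galerkin
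error at each positive time tends to zero uniformly over discrete
initial states of unit norm, so uniform stabilizability is immediate. A
comparison of costs finishes the proof. It yields the stronger
conclusion that the approximate Riccati solution and the compression of
the exact one differ by an operator whose norm tends to zero.
\end{abstract}

\noindent{\bf Keywords}. C\'ea's lemma, Galerkin approximation, heat
equation with memory, noncompact resolvent, Riccati equation, uniform
stabilizability

\section{Introduction}

When the heat flux in a moving fluid depends on past temperature
gradients through an exponential kernel, the temperature obeys a
parabolic PDE coupled to an ODE for a memory variable. The ODE has no
smoothing effect, so the state operator $A$ does not have compact
resolvent. This is the main obstacle to justifying controllers computed
from finite-dimensional models.

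Null controllability generally fails for heat equations with memory
\cite{GuIm,IvPa}, and it is natural to ask instead for a prescribed
decay rate. This question was studied in \cite{AkMi} for a Burgers
equation with memory. Sistla, Akram, Mitra and Natarajan \cite{SAMN}
solved it for a heat equation with memory by Galerkin approximation of a
linear quadratic regulator (LQR) problem. Sistla and Natarajan \cite{SN}
then treated the model with advection and insulated ends considered
here.

There are two standard ways of justifying such approximations. The
theorem of Banks and Kunisch \cite{BaKu} gives strong convergence of the
Riccati solutions once the approximations are known to be uniformly
stabilizable. Their proof of the latter property tracks the eigenvalues
of the approximate closed loops and uses a compact embedding that is
absent here. A substitute for that step was found in \cite{SAMN}; see
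also the recent discussion in \cite[Remark~4.2]{NaPa}. The second way
starts from operator norm error estimates for the resolvent on the whole
state space \cite{AMNR,BaRa,LaTr}. Finite-dimensional approximations can
satisfy such estimates only if the resolvent is compact.

Our aim is a simpler proof of the main theorem of \cite{SN}, which is
Theorem~4.4 there. The only earlier proof known to us is the original
one. It computes all the eigenvalues of $A$ and their limits, identifies
the spectrum through an auxiliary boundary value problem, and proves
finite algebraic multiplicity by a Fredholm argument on a second state
space. It then adapts the weak compactness and contradiction arguments
of \cite{SAMN} to obtain uniform stabilizability, and concludes with the
Trotter--Kato and Banks--Kunisch theorems.

The proof given here rests on the identity
\begin{equation}\label{eq:idea}
 (\lambda I-A-BK)^{-1}=\frac{1}{\lambda+\omega_0}\,\Theta
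 +\text{compact},\qquad \Theta\bbm{f\\ g}=\bbm{-g/\eta\\ g}.
\end{equation}
Here $B$ is the control operator, $K$ is any bounded gain, and $\eta$
and $\omega_0$ are constants of the model. Since $\Theta^2=\Theta$, a
quadratic polynomial in the resolvent is compact, and this replaces the
detailed spectral analysis. Since $\Theta$ preserves the Galerkin
spaces, the noncompact term causes no approximation error for discrete
data, and this replaces the analysis of approximate eigenvalues. We
then prove convergence of the Riccati solutions directly, without the
Trotter--Kato and Banks--Kunisch theorems. The result,
Theorem~\ref{thm:main}, has the hypotheses and all the conclusions of
\cite[Theorem~4.4]{SN}, together with the additional limit
\eqref{eq:norm}. We use only textbook results, and no result of
\cite{SAMN} or \cite{SN}. We do not rederive the full description of the
spectrum in \cite{SN}, which the main theorem does not need.

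Several ingredients are borrowed. The variational setting and the
non-orthogonality condition come from \cite{SN}. The elimination behind
\eqref{eq:idea} appears in the proofs of \cite[Theorem~3.2]{SAMN} and
\cite[Theorem~3.4]{SN}, where it serves to locate the resolvent set.
Splittings into a decaying part and a compact part are also familiar for
strongly damped wave equations \cite{Ma}. Measuring the error for a
noncompact operator on the discrete space alone is an idea of Descloux,
Nassif and Rappaz \cite{DNR}. The passage from resolvent errors to
semigroup errors by a contour integral is as in \cite{FuMi}, and its use
for stabilizability is in the spirit of \cite{LaTr}. Stabilization by
spectral decomposition is classical \cite{Tr}, and the comparison
operator in our last proof is one step of Kleinman's iteration
\cite{Kl}.

Section~\ref{sec:model} states the problem. Section~\ref{sec:AB}
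establishes \eqref{eq:idea} and stabilizability. Section~\ref{sec:LQR}
introduces the approximations and proves the main theorem, and
Section~\ref{sec:end} concludes.

\medskip\noindent{\bf Notations and definitions}. All spaces are complex
and inner products are linear in the first argument. We write $L^2$ and
$H^k$ for $L^2(0,1)$ and $H^k(0,1)$. An inner product without a
subscript is that of $L^2$, and $\langle f,g\rangle_{H^1}=\langle
f,g\rangle+\langle f_\xi,g_\xi\rangle$. The bounded operators from $X$
to $Y$ form the space $\Lscr(X,Y)$, and $\|\cdot\|$ is the operator
norm. The spectrum and resolvent set of $F$ are $\sigma(F)$ and
$\rho(F)$, and $e^{tF}$ is the semigroup it generates. Finally,
$\NN=\{1,2,\dots\}$.

\section{System model and problem statement}\label{sec:model}

Fix $\eta,\gamma,\kappa,\nu>0$ and $b\in L^2$. In the model of
\cite{SN}, the temperature $y$, the memory variable $z$ and the scalar
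input $u$ satisfy
\[
 y_t=(\eta y_\xi+z_\xi-\nu y)_\xi+bu,\qquad z_t=\gamma y-\kappa z
\]
for $0<\xi<1$, and $\eta y_\xi+z_\xi-\nu y$ vanishes at $\xi=0$ and
$\xi=1$. Let $X=L^2\times H^1$ and $V=H^1\times H^1$. On $X$ the model
reads $\dot x=Ax+Bu$, where
\begin{gather*}
 A\bbm{y\\ z}=\bbm{(\eta y+z)_{\xi\xi}-\nu y_\xi\\ \gamma y-\kappa z},
 \qquad Bu=\bbm{bu\\ 0},\\[1ex]
 D(A)=\Bigl\{\sbm{y\\ z}\in V \Bigm| \eta y+z\in H^2,\
 (\eta y+z)_\xi=\nu y\text{ at }\xi=0,1\Bigr\}.
\end{gather*}
Put $\omega_0=\kappa+\gamma/\eta$. Throughout the paper we fix
$\omega\in(0,\omega_0)$.

\begin{framed}
\begin{problem}\label{prob}
Find $K\in\Lscr(X,\CC)$ for which there are $M,\epsilon>0$ with
\[
 \|e^{t(A+BK)}\|\le Me^{-(\omega+\epsilon)t}\qquad\forall\,t\ge0 .
\]
\end{problem}
\end{framed}

\section{Properties of the operators $A$ and $B$}\label{sec:AB}

Section~\ref{sec:form} records the usual estimates for an operator
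defined by a form. Section~\ref{sec:spec} proves \eqref{eq:idea}, and
Section~\ref{sec:stab} applies the Hautus test. For $K\in\Lscr(X,\CC)$
we write $A^K=A+BK$.

\subsection{$A+BK$ generates an analytic semigroup}\label{sec:form}

For $v=\sbm{y\\ z}$ and $w=\sbm{p\\ q}$ in $V$, a gain $K$ and
$\lambda\in\CC$, define the bounded forms
\begin{align*}
 a(v,w)&=\langle \eta y_\xi+z_\xi-\nu y,p_\xi\rangle
        -\langle\gamma y-\kappa z,q\rangle_{H^1},\\
 a_\lambda(v,w)&=a(v,w)+\langle(\lambda I-BK)v,w\rangle_X .
\end{align*}
For $\chi,f\in L^2$, the definition of the weak derivative and
integration by parts give
\begin{equation}\label{eq:weak}
 \langle\chi,\phi_\xi\rangle=-\langle f,\phi\rangle\ \
 \forall\,\phi\in H^1\iff
 \chi\in H^1,\ \chi_\xi=f,\ \chi(0)=\chi(1)=0 .
\end{equation}
Apply this with $\chi=\eta y_\xi+z_\xi-\nu y$. It shows that, for
$v\in V$ and $x\in X$, we have $a(v,w)=-\langle x,w\rangle_X$ for all
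$w\in V$ exactly when $v\in D(A)$ and $Av=x$. Thus $A$ is the operator
associated with $a$.

\begin{framed}
\begin{lemma}\label{lem:form}
For each $K\in\Lscr(X,\CC)$ there are $\zeta,c>0$ and
$\theta\in(\pi/2,\pi)$ such that, for all $v\in V$ and all $\lambda$ in
$\Lambda=\{\zeta+se^{i\vartheta}\mid s\ge0,\ |\vartheta|\le\theta\}$,
\begin{equation}\label{eq:coer}
 \Re a_\zeta(v,v)\ge0,\qquad
 |a_\lambda(v,v)|\ge c\bigl(\|v\|_V^2+|\lambda-\zeta|\,\|v\|_X^2\bigr).
\end{equation}
Moreover $\Lambda\subset\rho(A^K)$, the operator $A^K$ generates an
analytic semigroup, and for $\lambda\in\Lambda$ and $t>0$,
\begin{gather}
 \|(\lambda I-A^K)^{-1}\|\le\frac{1}{c(1+|\lambda-\zeta|)},\qquad
 \|e^{tA^K}\|\le e^{\zeta t},\label{eq:bounds}\\
 e^{tA^K}=\frac1{2\pi i}\int_{\partial\Lambda}
 e^{\lambda t}(\lambda I-A^K)^{-1}\dd\lambda .\label{eq:contour}
\end{gather}
\end{lemma}
\end{framed}

\begin{proof}
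We have $\|v\|_V^2=\|y_\xi\|_{L^2}^2+\|v\|_X^2$. Each term of $a_0(v,v)$
other than $\eta\|y_\xi\|_{L^2}^2$ is bounded by a constant times
$\|v\|_V\|v\|_X$. By Young's inequality,
$\Re a_\zeta(v,v)\ge\frac\eta2\|v\|_V^2$ for some $\zeta>0$. As
$a_\zeta$ is bounded, the numbers $a_\zeta(v,v)$ lie in a sector
$|\arg|\le\theta_0<\pi/2$. Choose $\theta\in(\pi/2,\pi-\theta_0)$. For
$\lambda\in\Lambda$, the two summands in
\[
 a_\lambda(v,v)=a_\zeta(v,v)+(\lambda-\zeta)\|v\|_X^2
\]
make an angle of at most $\theta+\theta_0<\pi$. Projecting them on their
bisector gives \eqref{eq:coer} with
$c=\min\{\eta/2,1\}\cos\frac{\theta+\theta_0}2$.

The Lax--Milgram theorem now gives $\Lambda\subset\rho(A^K)$ and the
resolvent bound. Also $A^K-\zeta I$ is dissipative, so it generates a
contraction semigroup by the Lumer--Phillips theorem. Finally, a
resolvent bound of this form on a sector of half-angle larger than
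$\pi/2$ implies analyticity and \eqref{eq:contour}, with
$\partial\Lambda$ oriented upwards
\cite[Theorems~1.7.7 and~2.5.2]{Pa}.
\end{proof}

\subsection{The resolvent and the spectrum of $A$}\label{sec:spec}

Define $\Theta\in\Lscr(X,V)$ as in \eqref{eq:idea}, and note that
$\Theta^2=\Theta$.

\begin{framed}
\begin{lemma}\label{lem:split}
Let $K\in\Lscr(X,\CC)$ and $\lambda\in\rho(A^K)$ with
$\lambda\ne-\omega_0$. Then
\[
 C_\lambda=(\lambda I-A^K)^{-1}-(\lambda+\omega_0)^{-1}\Theta
\]
is a compact operator from $X$ to $V$.
\end{lemma}
\end{framed}

\begin{proof}
Let $\sbm{y\\ z}=(\lambda I-A^K)^{-1}\sbm{f\\ g}$ and $h=y+z/\eta$. The
map $\sbm{f\\ g}\mapsto h$ is bounded from $X$ to $L^2$, and it takes
values in $H^2$ by the definition of $D(A)$. By the closed graph theorem
it is bounded into $H^2$, and so it is compact into $H^1$. The second
row of the resolvent equation is $g=(\lambda+\kappa)z-\gamma y$. Hence
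\[
 (\lambda+\omega_0)\bbm{y\\ z}
 =\bbm{-g/\eta\\ g}+\bbm{(\lambda+\kappa)h\\ \gamma h},
\]
which proves the lemma.
\end{proof}

\begin{framed}
\begin{proposition}\label{prop:spec}
The set $\sigma_+=\{\lambda\in\sigma(A)\mid\Re\lambda\ge-\omega\}$
consists of finitely many isolated points of $\sigma(A)$, and its Riesz
projection $P_+$ has finite rank.
\end{proposition}
\end{framed}

\begin{proof}
Take $K=0$ above. The operator $T=(\zeta+\omega_0)(\zeta I-A)^{-1}$
differs from the projection $\Theta$ by a compact operator. Therefore
\[
 T^2-T=\varphi(A),\qquad\text{where}\quad
 \varphi(\lambda)=\frac{(\zeta+\omega_0)(\lambda+\omega_0)}
 {(\zeta-\lambda)^2},
\]
is compact on $X$. The closed set $\sigma_+$ is bounded because it
avoids $\Lambda$, and $\varphi$ has no zero on it because
$\omega<\omega_0$. By the spectral mapping theorem, $\varphi(\sigma_+)$
is a compact subset of the discrete set
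$\sigma(\varphi(A))\setminus\{0\}$, so it is finite. As $\varphi$ takes
each value at most twice, $\sigma_+$ is finite. The same holds with a
slightly larger $\omega$, so the points of $\sigma_+$ are isolated in
$\sigma(A)$.

The Riesz projection splits $X$ into $X_+=P_+X$ and $X_-=(I-P_+)X$. It
splits $A$ into a bounded operator $A_+$ on $X_+$ with spectrum
$\sigma_+$ and an operator $A_-$ on $X_-$ with spectrum
$\sigma(A)\setminus\sigma_+$ \cite[Theorem~III.6.17]{Ka}. The operator
$\varphi(A)|_{X_+}=\varphi(A_+)$ is both compact and invertible, so
$\dim X_+<\infty$.
\end{proof}

\subsection{$\omega$-stabilizability of $(A,B)$}\label{sec:stab}

For $j\in\NN$ consider the cubic equation
\begin{equation}\label{eq:cubic}
 \lambda(\lambda+\kappa)(\lambda+\omega_0)
 +\frac{\nu^2}{4\eta}(\lambda+\kappa)^2
 +\eta\pi^2j^2(\lambda+\omega_0)^2=0 .
\end{equation}
When expanded, this is equation (3.1) of \cite{SN}, whose roots are
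called $\lambda_{k,j}$ there. For $\lambda\neq-\omega_0$ put
\begin{gather*}
 r=\frac{\lambda+\kappa}{\eta(\lambda+\omega_0)},\qquad \alpha=-\nu r,\\
 f_{\lambda,j}(\xi)=e^{\alpha\xi/2}
 \Bigl(\cos(\pi j\xi)-\frac{\alpha}{2\pi j}\sin(\pi j\xi)\Bigr).
\end{gather*}
The following is the condition on $B$ in
\cite[Theorems~3.9 and~4.4]{SN}.

\begin{framed}
\begin{assumption}\label{as:b}
We have $\langle 1,b\rangle\ne0$. Also
$\langle f_{\lambda,j},b\rangle\ne0$ for each $j\in\NN$ and each root
$\lambda$ of \eqref{eq:cubic} with $-\omega\le\Re\lambda\le0$.
\end{assumption}
\end{framed}

\begin{framed}
\begin{theorem}\label{thm:stab}
Under Assumption~\ref{as:b}, Problem~\ref{prob} has a solution.
\end{theorem}
\end{framed}

\begin{proof}
Suppose that $A^*w=\lambda w$ with $w=\sbm{p\\ q}\ne0$ and
$\Re\lambda\ge-\omega$. We first show that
$B^*w=\langle p,b\rangle\ne0$. The adjoint of $A$ is associated with the
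adjoint form \cite[Theorem~VI.2.5]{Ka}. So $w\in V$ and
$a(v,w)+\bar\lambda\langle v,w\rangle_X=0$ for $v\in V$, that is,
\[
 \langle\eta y_\xi+z_\xi-\nu y,p_\xi\rangle+\bar\lambda\langle y,p\rangle
 +\langle(\bar\lambda+\kappa)z-\gamma y,q\rangle_{H^1}=0
 \qquad\forall\,y,z\in H^1.
\]
If $p=0$, the choice $y=q$, $z=0$ gives $q=0$. Hence $p\neq0$. The
choice $y=(\bar\lambda+\kappa)\phi$, $z=\gamma\phi$ removes $q$. After
conjugation and division by $\eta(\lambda+\omega_0)$, it gives
$\langle p_\xi,\phi_\xi\rangle=-\langle\alpha p_\xi+\lambda
rp,\phi\rangle$ for all $\phi\in H^1$. By \eqref{eq:weak},
\begin{equation}\label{eq:ode}
 p_{\xi\xi}=\alpha p_\xi+\lambda rp,\qquad p_\xi(0)=p_\xi(1)=0 .
\end{equation}
If $p$ is constant, then $\langle p,b\rangle\ne0$ by
Assumption~\ref{as:b}. Otherwise $\psi=e^{-\alpha\xi/2}p_\xi$ is a
nonzero solution of $\psi_{\xi\xi}=(\lambda r+\alpha^2/4)\psi$ with
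$\psi(0)=\psi(1)=0$. So for some $j\in\NN$,
\begin{equation}\label{eq:disp}
 \lambda r+\nu^2r^2/4+\pi^2j^2=0 .
\end{equation}
Multiplied by $\eta(\lambda+\omega_0)^2$, this is \eqref{eq:cubic}. If
$\Re\lambda\ge0$, then $\Re r>0$, because
\[
 \Re\bigl[(\lambda+\kappa)(\bar\lambda+\omega_0)\bigr]
 =|\lambda|^2+(\kappa+\omega_0)\Re\lambda+\kappa\omega_0>0 .
\]
But then $\lambda=-\nu^2r/4-\pi^2j^2/r$ has negative real part, a
contradiction. Thus $-\omega\le\Re\lambda<0$. By \eqref{eq:disp}, the
characteristic roots of \eqref{eq:ode} are $\alpha/2\pm i\pi j$, and
$p_\xi(0)=0$ gives $p=p(0)f_{\lambda,j}$. Assumption~\ref{as:b} again
gives $\langle p,b\rangle\ne0$.

Now let $\ell$ be a nonzero linear functional on $X_+$ with
$\ell A_+=\bar\lambda\ell$, and write
$\ell P_+=\langle\cdot,w\rangle_X$. Then $w\neq0$, $A^*w=\lambda w$ and
$\Re\lambda\ge-\omega$, so $\ell P_+B\ne0$. By the Hautus test, the
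finite-dimensional pair $(A_+,P_+B)$ is controllable. Pole placement
gives $K_+$ such that all eigenvalues of $A_++P_+BK_+$ have real part
less than $-\omega$ \cite[Sections~3.3 and~5.1]{So}. For $K=K_+P_+$ we
have
\[
 A^K=\bbm{A_++P_+BK_+&0\\ (I-P_+)BK_+&A_-}
 \qquad\text{on }X_+\oplus X_-,
\]
so $\Re\lambda<-\omega$ on $\sigma(A^K)$. By Lemma~\ref{lem:form},
$\sigma(A^K)$ meets each closed right half-plane in a compact set, and
hence $\sup\Re\sigma(A^K)<-\omega$. For an analytic semigroup this
supremum is the growth bound \cite[Theorem~4.4.3]{Pa}. So $K$ solves
Problem~\ref{prob}.
\end{proof}

\section{LQR controller design}\label{sec:LQR}

Fix a number $R>0$ and a self-adjoint $Q\in\Lscr(X)$ with $Q\ge mI$ for
some $m>0$. Put $A_\omega=A+\omega I$. The LQR problem is to minimize
\begin{equation}\label{eq:cost}
 \int_0^\infty\bigl(\langle Qx(t),x(t)\rangle_X+R|u(t)|^2\bigr)\dd t
\end{equation}
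over $u\in L^2(0,\infty)$, where $\dot x=A_\omega x+Bu$ and $x(0)=x^0$.
Its Riccati equation, understood weakly on $D(A)$, is
\begin{equation}\label{eq:ARE}
 A_\omega^*\Pi+\Pi A_\omega-\Pi BR^{-1}B^*\Pi+Q=0 .
\end{equation}
We use the basic theorem of LQR theory
\cite[Theorems~6.2.4 and~6.2.7]{CuZw}. It holds for any semigroup
generator $A_\omega$ on a Hilbert space, any bounded $B$, and any $Q$
and $R$ as above. (Detectability is automatic, since $Q$ is invertible.)

\begin{quote}
{\bf (LQ)} If $A_\omega+BK$ generates an exponentially stable semigroup
for some bounded $K$, then \eqref{eq:ARE} has exactly one bounded
nonnegative solution $\Pi$. The minimum of \eqref{eq:cost} is
$\langle\Pi x^0,x^0\rangle_X$. It is attained by the feedback
$u=-R^{-1}B^*\Pi x$, which is exponentially stabilizing.
\end{quote}

\subsection{Finite-dimensional approximations}

Let $V_n=H_n\times H_n$, where $H_n\subset H^1$ is a finite-dimensional
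subspace, and give $V_n$ the inner product of $X$. By the definition of
$\Theta$,
\begin{equation}\label{eq:inv}
 \Theta V_n\subset V_n .
\end{equation}
Let $P_n$ and $E_n$ be the orthogonal projections onto $V_n$ in $X$ and
in $V$, respectively. Define $A_n\in\Lscr(V_n)$ by
$\langle A_nv,w\rangle_X=-a(v,w)$ for $v,w\in V_n$, and put
\[
 A_{\omega,n}=A_n+\omega I,\qquad B_n=P_nB,\qquad Q_n=P_nQ|_{V_n}.
\]
Then $B_n^*=B^*|_{V_n}$ and $Q_n\ge mI$. The approximate Riccati
equation is
\begin{equation}\label{eq:AREn}
 A_{\omega,n}^*\Pi_n+\Pi_nA_{\omega,n}
 -\Pi_nB_nR^{-1}B_n^*\Pi_n+Q_n=0 .
\end{equation}
For an operator $T$ with values in $X$ whose domain contains $V_n$, we
write
\[
 \|T\|_n=\sup\{\|Tx\|_X\mid x\in V_n,\ \|x\|_X\le1\}.
\]

\subsection{Convergence of the Riccati solutions}

The following condition is \cite[Assumption~4.1]{SN}.

\begin{framed}
\begin{assumption}\label{as:V}
For each $v\in V$ we have $\|v-E_nv\|_V\to0$ as $n\to\infty$.
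\end{assumption}
\end{framed}

Since $V$ is dense in $X$, it implies that $P_n\to I$ strongly in $X$.

\begin{framed}
\begin{proposition}\label{prop:unif}
Let Assumption~\ref{as:V} hold and let $K\in\Lscr(X,\CC)$. Let $S$ and
$S_n$ be the semigroups generated by $A_\omega+BK$ and
$A_{\omega,n}+B_nK|_{V_n}$. Then
\begin{equation}\label{eq:sg}
 \lim_{n\to\infty}\|S_n(t)-S(t)\|_n=0\qquad\forall\,t>0 .
\end{equation}
If $K$ solves Problem~\ref{prob}, there are $n_0\in\NN$ and
$M,\delta>0$ such that
\begin{equation}\label{eq:unif}
 \|S_n(t)\|_n\le Me^{-\delta t}\qquad\forall\,t\ge0,\ n\ge n_0 .
\end{equation}
\end{proposition}
\end{framed}

\begin{proof}
Put $A_n^K=A_n+B_nK|_{V_n}$. For $v,w\in V_n$ we have
$\langle(\lambda I-A_n^K)v,w\rangle_X=a_\lambda(v,w)$. So
\eqref{eq:coer} gives \eqref{eq:bounds} and \eqref{eq:contour} for
$A_n^K$ as well, with the same $\zeta$, $c$ and $\Lambda$.

Fix $\lambda\in\partial\Lambda$, so that $\lambda\ne-\omega_0$, and let
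$M_\lambda$ be the norm of the form $a_\lambda$ on $V$. For $x\in V_n$
let $v=(\lambda I-A^K)^{-1}x$ and $v_n=(\lambda I-A_n^K)^{-1}x$. Then
$a_\lambda(v-v_n,w)=0$ for all $w\in V_n$. As in C\'ea's lemma,
\[
 c\|v-v_n\|_V^2\le|a_\lambda(v-v_n,v-E_nv)|
 \le M_\lambda\|v-v_n\|_V\|v-E_nv\|_V .
\]
By Lemma~\ref{lem:split} and \eqref{eq:inv}, we have
$v-E_nv=(I-E_n)C_\lambda x$. Therefore
\[
 \|(\lambda I-A_n^K)^{-1}-(\lambda I-A^K)^{-1}\|_n
 \le c^{-1}M_\lambda\|(I-E_n)C_\lambda\|_{\Lscr(X,V)} .
\]
The right side tends to zero, because $C_\lambda$ is compact and
$E_n\to I$ strongly in $V$. The left side is at most $2/c$ by
\eqref{eq:bounds}, and $|e^{\lambda t}|$ is integrable on
$\partial\Lambda$. Dominated convergence in \eqref{eq:contour}, followed
by multiplication by $e^{\omega t}$, gives \eqref{eq:sg}.

If $K$ solves Problem~\ref{prob}, choose $\tau>0$ with
$\|S(\tau)\|<1/2$. By \eqref{eq:sg}, $\|S_n(\tau)\|_n\le1/2$ for all
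large $n$. Also $\|S_n(t)\|_n\le e^{(\zeta+\omega)\tau}$ for
$0\le t\le\tau$. The semigroup property gives
$\|S_n(t)\|_n\le2e^{(\zeta+\omega)\tau}2^{-t/\tau}$, which is
\eqref{eq:unif}.
\end{proof}

We can now prove the main theorem.

\begin{framed}
\begin{theorem}\label{thm:main}
Let $0<\omega<\omega_0$, let $Q\in\Lscr(X)$ be self-adjoint and
coercive, and let $R>0$. Suppose that Assumptions~\ref{as:b}
and~\ref{as:V} hold. Let $n_0$ be as in \eqref{eq:unif} for any one
solution $K$ of Problem~\ref{prob}.

Then \eqref{eq:ARE} has a unique nonnegative solution $\Pi\in\Lscr(X)$,
and \eqref{eq:AREn} has a unique nonnegative solution
$\Pi_n\in\Lscr(V_n)$ for each $n\ge n_0$. The gains
$K_\infty=-R^{-1}B^*\Pi$ and $K_n=-R^{-1}B_n^*\Pi_n$ exponentially
stabilize $(A_\omega,B)$ and $(A_{\omega,n},B_n)$, respectively. As
$n\to\infty$,
\begin{gather}
 \|\Pi_nP_n-P_n\Pi P_n\|_{\Lscr(X)}\to0,\label{eq:norm}\\
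 \|\Pi_nP_nx-\Pi x\|_X\to0\qquad\forall\,x\in X,\label{eq:strong}\\
 \|K_nP_n-K_\infty\|_{\Lscr(X,\CC)}\to0 .\label{eq:gain}
\end{gather}
For all sufficiently large $n$, the gain $K_nP_n$ solves
Problem~\ref{prob}.
\end{theorem}
\end{framed}

\begin{proof}
Existence, uniqueness and the stabilizing property follow from (LQ),
Theorem~\ref{thm:stab} and \eqref{eq:unif}.

For the limits, we compare $\Pi_n$ with the cost of using the exact
optimal gain in the approximate system. Apply
Proposition~\ref{prop:unif} with $K=K_\infty$, and let $n$ be large
enough for \eqref{eq:unif} to hold for this gain. Put
$W=Q+RK_\infty^*K_\infty$. By (LQ),
\[
 \langle\Pi x,x\rangle_X=\int_0^\infty\langle WS(t)x,S(t)x\rangle_X\dd t
 \qquad\forall\,x\in X.
\]
Define the nonnegative operator $\Sigma_n\in\Lscr(V_n)$ by
\begin{equation}\label{eq:Sigma}
 \langle\Sigma_nx,x\rangle_X
 =\int_0^\infty\langle WS_n(t)x,S_n(t)x\rangle_X\dd t
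 \qquad\forall\,x\in V_n .
\end{equation}
The operator $\Sigma_n-P_n\Pi|_{V_n}$ is self-adjoint, so its norm is
that of its quadratic form. Hence
\begin{equation}\label{eq:Sconv}
 \|\Sigma_n-P_n\Pi\|_n\le\|W\|\int_0^\infty
 \bigl(\|S_n\|_n+\|S\|_n\bigr)\|S_n-S\|_n\dd t\to0
\end{equation}
by \eqref{eq:sg}, \eqref{eq:unif} and dominated convergence.

For any $\Gamma\in\Lscr(V_n)$, adding and subtracting $B^*P_n\Pi P_n$
gives
\begin{equation}\label{eq:B}
 \|B_n^*\Gamma P_n-B^*\Pi\|
 \le\|B\|\,\|\Gamma-P_n\Pi\|_n+\|(P_n\Pi P_n-\Pi)B\| .
\end{equation}
The last term tends to zero, since $P_n\Pi P_n\to\Pi$ strongly and $B$
has rank one. Let $L_n=K_\infty|_{V_n}$ and
$\Delta_n=L_n+R^{-1}B_n^*\Sigma_n$. By \eqref{eq:Sconv}, and
\eqref{eq:B} with $\Gamma=\Sigma_n$, we get $\|\Delta_n\|\to0$.

By \eqref{eq:Sigma}, $\Sigma_n$ satisfies the Lyapunov equation
\[
 (A_{\omega,n}+B_nL_n)^*\Sigma_n+\Sigma_n(A_{\omega,n}+B_nL_n)
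 +Q_n+RL_n^*L_n=0 .
\]
Completing the square turns this into
\[
 A_{\omega,n}^*\Sigma_n+\Sigma_nA_{\omega,n}
 -\Sigma_nB_nR^{-1}B_n^*\Sigma_n+(Q_n+R\Delta_n^*\Delta_n)=0 .
\]
So by (LQ), $\Sigma_n$ and $\Pi_n$ give the minimal costs for the same
system with the state weights $Q_n+R\Delta_n^*\Delta_n$ and $Q_n$,
respectively. With $\varepsilon_n=R\|\Delta_n\|^2/m\to0$, these weights
satisfy
\[
 Q_n\le Q_n+R\Delta_n^*\Delta_n\le(1+\varepsilon_n)Q_n .
\]
Comparing the two costs for each input and then minimizing, we obtain
\[
 \Pi_n\le\Sigma_n\le(1+\varepsilon_n)\Pi_n .
\]
Thus $0\le\Sigma_n-\Pi_n\le\varepsilon_n\Sigma_n$. Together with
\eqref{eq:Sconv}, this gives $\|\Pi_n-P_n\Pi\|_n\to0$, which is
\eqref{eq:norm}. Now \eqref{eq:strong} follows from the strong
convergence of $P_n\Pi P_n$, and \eqref{eq:gain} follows from
\eqref{eq:B} with $\Gamma=\Pi_n$.

Finally, choose $M_1,\delta_1>0$ with $\|S(t)\|\le M_1e^{-\delta_1t}$,
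and put $d_n=\|B(K_nP_n-K_\infty)\|$. Variation of constants and
Gronwall's inequality give
\[
 \|e^{t(A+BK_nP_n)}\|\le M_1e^{-(\omega+\delta_1-M_1d_n)t}
 \qquad\forall\,t\ge0 .
\]
Since $d_n\to0$, the gain $K_nP_n$ solves Problem~\ref{prob} for all
large $n$.
\end{proof}

\section{Conclusion}\label{sec:end}

We have reproved the main theorem of \cite{SN} under its original
hypotheses, and have sharpened the convergence of the Riccati solutions
to \eqref{eq:norm}. The lack of compactness caused by the memory is
carried entirely by the projection $\Theta$. Because $\Theta$ has
infinite rank, the approximate resolvents cannot converge in norm on all
of $X$. Because $\Theta$ preserves $V_n$, their error on $V_n$ does tend
to zero in norm, and this is all that the LQR design requires.

\end{document}
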